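\documentclass[aip,cha,12pt,amsmath,amssymb,author-year]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{An Error-Function Law for the Periodic Points of Autonomous Echo State Networks That Emulate Chaotic Flows}
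\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autonomous reservoir that emulates a chaotic flow advances in steps of fixed length. For almost every step length the sampled flow has no periodic points on its chaotic set, so any that the reservoir has there are produced by its error. We count them. For an exponentially mixing hyperbolic flow and a network with nondegenerate error of size $\eps$, the number of points of period $n$ that are not nearly neutral is asymptotic, as $\eps\to0$, to $2\erf(\sigma\sqrt{n/8})\,e^{nP}$. Here $P$ is the topological entropy of the emulator, and $\sigma^2$ is a weighted sum of the power of its timing error at the harmonics of the sampling frequency. The estimate is uniform in the size of the network and in all periods $n\ge\log^3(1/\eps)$. For almost every step length there are no periodic points below a constant multiple of $\log(1/\eps)$. We also find the limiting distribution of the multiplier in the flow direction. It depends only on $n\sigma^2$, and for long periods the zero Lyapunov exponent of the flow splits into the two values $\pm\sigma^2/2$. The results apply equally to smooth perturbations of the sampled flow that have no memory.
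\end{abstract}

\maketitle

\begin{quotation}
Periodic orbits are often used to judge whether a neural network has learned a chaotic system. When the system evolves in continuous time, this test has an unexpected feature. A closed orbit becomes a cycle of the network only if it locks to the network's clock, and the locking is caused by the network's own error. We prove a formula for the number of cycles created in this way and for their stability. Over a wide range of periods, a more accurate network has proportionally fewer cycles. For very long periods the count settles at twice the value familiar from hyperbolic maps. A single error function describes the whole transition.
\end{quotation}

\section{Introduction}
\label{sec:intro}
An echo state network (ESN) is a recurrent network in which only a linear readout is fitted \citep{jaeger2001}. When its output is returned to its input, it can reproduce Lyapunov exponents of a chaotic system \citep{pathak2017} and follow its unstable periodic orbits \citep{kobayashi2021}, which organize the chaotic motion \citep{auerbach1987}. For a structurally stable diffeomorphism, such agreement can be explained by a conjugacy \citep{hart2020}. Many targets, however, are flows $\varphi_t$ sampled at a step $h$. The map $f=\varphi_h$ is neutral along the flow and is not structurally stable.

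\citet{abbajee2026} show that a periodic point of the autonomous reservoir map $G$ has a small residual for $f$, and they leave open whether true periodic orbits give rise to periodic orbits of $G$. For the Lorenz system they choose $h$ to be one sixteenth of the period of a closed orbit. The resulting curve of periodic points of $f$ is represented in their reservoir by a few isolated cycles, with middle multipliers $1.0007$, $0.9993$ and $1.0011$. This experiment is our starting point. It requires the period to be known beforehand, and it does not show what becomes of the other closed orbits.

Several parts of the picture are known. A hyperbolic closed orbit persists under discretization as an invariant circle \citep{hps1977,beyn1987}. Perturbations of the time-one map of a transitive Anosov flow can have periodic points of different indices \citep{bonatti1996}. On an open set of such perturbations, either all measures of maximal entropy have zero central exponent, or there are exactly two ergodic ones, with exponents of opposite signs \citep{bft2022}. Hyperbolic measures of maximal entropy yield lower bounds on the number of periodic points of a fixed diffeomorphism as the period tends to infinity \citep{sarig2013,benovadia2018,buzzi2020}. For perturbed geodesic flows, \citet{dolgopyat2004} computes the central exponent of the physical measure to second order. To our knowledge, no earlier result counts periodic points in terms of the perturbation, as the prime orbit theorem does for the flow itself \citep{margulis2004,parry1990}.

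We therefore ask at which periods the reservoir begins to have cycles, how many it has at each later period, and how their middle multipliers are distributed.

The answers depend on one scalar. Let $\tau$ be the component of the one-step error along the flow, and let $\mathcal S_\tau$ be its power spectrum under the measure of maximal entropy. Set
\begin{equation}
\label{eq:alias}
\sigma^2=\frac1h\sum_{j\in\ZZ}\Big(\frac{2\pi j}{h}\Big)^2\mathcal S_\tau\Big(\frac{2\pi j}{h}\Big).
\end{equation}
We first show that a network with error $\eps$ runs along a copy of the flow with a slightly variable step (Theorem \ref{thm:retime}). For almost every $h$, it consequently has no cycles of period less than a constant times $\log(1/\eps)$ (Corollary \ref{cor:none}). The main result is Theorem \ref{thm:main}, with Corollary \ref{cor:count}. When $\sigma$ is comparable to $\eps$, the number of points of period $n$ that are not nearly neutral is asymptotic to
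\begin{equation}
\label{eq:law}
2\erf\big(\sigma\sqrt{n/8}\big)\,e^{nP},\qquad\text{uniformly for all } n\ge\log^3(1/\eps),
\end{equation}
where $P$ is the topological entropy of the emulator. The theorem also gives the distribution of the middle multipliers over this entire range. A rate of mixing is assumed for the flow, but none is assumed for $G$.

The results are conditional on the accuracy of the network, and we do not analyze training. Theorem \ref{thm:retime} is a version with memory of the leaf conjugacy of \citet{hps1977}; see also \citet{hu2014}. The count combines the closing argument of \citet{margulis2004} with the level-crossing formula of \citet{rice1945}. The expansion in Lemma \ref{lem:moments} follows the pattern of \citet{dolgopyat2004}, and related quadratic laws are known for noisy oscillators and random maps near rotations \citep{teramae2004,dk2007}. The main difficulty is to make these arguments uniform in $n$, since the orbits of $G$ lose their phase relative to those of $f$ long before the count saturates.

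\section{Reservoir Computing Model}
\label{sec:model}
The reservoir receives inputs $u_j\in\RR^d$ and evolves by
\[
r_j=\tanh(W_{\text{res}}r_{j-1}+W_{\text{in}}u_j+b),\qquad\norm{W_{\text{res}}}_2<1 .
\]
Its output $W_{\text{out}}r_j$ is meant to approximate $f(u_j)$. Using the output as the next input defines
\[
G(r)\defeq\tanh(W_{\text{res}}r+W_{\text{in}}W_{\text{out}}r+b).
\]

The update is a contraction in $r$, so a bounded history $\mathbf u=(u_0,u_{-1},\dots)$ determines a unique state $\mathcal R(\mathbf u)$. Differentiating the recursion shows that the partial derivatives of $\mathcal R$ decay exponentially with the largest lag involved. Define the error functional
\[
E(\mathbf u)\defeq W_{\text{out}}\mathcal R(\mathbf u)-f(u_0).
\]
The relations $u_{j+1}=W_{\text{out}}r_j$ and $r_j=\mathcal R(u_j,u_{j-1},\dots)$ put the two-sided orbits of $G$ in bijection with the bounded solutions of
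\begin{equation}
\label{eq:delay}
u_{j+1}=f(u_j)+E(u_j,u_{j-1},\dots),\qquad j\in\ZZ .
\end{equation}
Our estimates use the network only through \eqref{eq:delay}. They therefore also cover a map $G$ of $\RR^d$ that is $C^3$-close to $f$, for which $E=G-f$ and $\mathcal R(\mathbf u)=u_0$.

\section{Theoretical Framework}
\label{sec:theory}

\subsection{Setup and Standing Assumptions}
\label{sec:setup}
\begin{itemize}
\item \textbf{True flow.} $V$ is a complete $C^\infty$ vector field on $\RR^d$ with flow $\varphi_t$, and $f=\varphi_h$ for a fixed $h>0$. The set $\Lambda$ is compact, transitive, locally maximal and hyperbolic, with splitting $E^s\oplus\RR V\oplus E^u$ and no equilibria. Its topological entropy is $H>0$ and its measure of maximal entropy is $\mu$. The covector $\alpha_x$ vanishes on $E^s_x\oplus E^u_x$ and equals $1$ on $V(x)$. We fix a sufficiently small open neighborhood $U$ of $\Lambda$. A prime denotes differentiation along the flow.

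\item \textbf{Coding.} We use the following classical facts \citep{bowen1973,parry1990}. The flow on $\Lambda$ is a bounded-to-one factor, by a map $\pi$, of a suspension over a mixing subshift of finite type $(\Sigma,S)$. The map $\omega\mapsto\pi(\omega,0)$ and the roof $\rho>0$ are H\"older, and $\rho$ can be chosen to depend only on the past $(\omega_i)_{i\le0}$. There are $O(e^{HT})$ closed orbits of period at most $T$. Apart from $O(e^{(H-c)T})$ of them on either side, $\pi$ matches closed orbits bijectively and preserves prime periods. The lift of $\mu$ is $\nu\times\mathrm{Leb}/\bar\rho$, where $\nu$ is $S$-invariant, $\bar\rho=\int\rho\,d\nu$, and
\begin{equation}
\label{eq:gibbs}
\nu\big(\omega_1\mid(\omega_i)_{i\le0}\big)=e^{-H\rho(S\omega)}\,\psi(S\omega)/\psi(\omega)
\end{equation}
for a positive H\"older function $\psi$ of the past. We keep the symbols $\varphi_t$ and $\mu$ for the lifts, and write $\rho_p=\sum_{0\le i<p}\rho\circ S^i$ and $R=2+\max\rho$.

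\item \textbf{Mixing.} A box of depth $k\ge1$ is a set $\{\varphi_u(\omega,0):\omega\in\mathsf w,\ u\in J\}$. Here the cylinder $\mathsf w$ prescribes coordinates within $[-k,k]$, and $J\subset[-R,R]$ is an interval whose length, the height of the box, is less than $\min\rho$. We assume exponential mixing in the form
\begin{equation}
\label{eq:mixing}
\abs{\mu(B_1\cap\varphi_{-t}B_2)-\mu(B_1)\mu(B_2)}\le C^ke^{-ct},\qquad t\ge0,
\end{equation}
for all boxes $B_1,B_2$ of depth $k$.
\end{itemize}
Condition \eqref{eq:mixing} is exponential decay of correlations for H\"older observables, written for boxes by smoothing their indicators. Such decay holds for geodesic flows on compact negatively curved surfaces \citep{dolgopyat1998}, for convex cocompact hyperbolic surfaces \citep{stoyanov2011}, and for every topologically mixing smooth Anosov flow in dimension three \citep{tsujii2023}. A flow on a manifold enters our setting by embedding the manifold in $\RR^d$ with contracting normal directions.

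\begin{definition}[Accuracy, timing error, admissible orbit]
\label{def:accurate}
Fix $\lambda\in(0,1)$. A network is $\eps$-accurate if, on histories with values in $U$,
\[
\abs{E}\le\eps,\qquad
\abs{E(\mathbf u)-E(\tilde{\mathbf u})}\le\eps\sum_{k\ge0}\lambda^k\abs{u_{-k}-\tilde u_{-k}},\qquad
\abs{\partial_{u_{-k_1}}\cdots\partial_{u_{-k_i}}E}\le\eps\lambda^{\max_lk_l}
\]
for $i=1,2,3$. Its timing error $\tau:\Lambda\to\RR$ and the number $\sigma\ge0$ are defined by
\[
\tau(x)\defeq\alpha_{f(x)}\big(E(x,f^{-1}x,f^{-2}x,\dots)\big),\qquad
\sigma^2\defeq\sum_{k\in\ZZ}\int\tau'\,(\tau'\circ f^k)\,d\mu .
\]
A two-sided orbit of $G$ is admissible if all its outputs lie in $U$. We write $\Per_n$ for the set of fixed points of $G^n$ whose periodic orbit is admissible, and $P$ for the topological entropy of $G$ on the union of the admissible orbits.
\end{definition}

Throughout, $\eps$ is small and $\zeta\defeq\log(1/\eps)$. The positive constants $c$ and $C$ may change from line to line. They never depend on the network, on $\eps$ or on $n$.

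\begin{remark}[Meaning of the hypotheses]
Accurate networks exist for every $\eps$. Neurons without recurrent connections approximate $f$ in $C^3$ on compact sets \citep{hornik1990}, and if $\norm{W_{\text{res}}}_2<\lambda$ the remaining neurons may carry any sufficiently small readout weights.

With $\mathcal S_\tau(\xi)=\int e^{-i\xi t}\cov(\tau,\tau\circ\varphi_t)\,dt$, Poisson summation gives \eqref{eq:alias}. Always $\sigma\le C\eps$, and the main theorem assumes a reverse inequality. This is the typical case. If $E=\eps X(u_0)$, then $\sigma/\eps$ is a continuous seminorm of $X\in C^3$. The choice $X=A\,(V\circ f)$, with $A$ smooth and nonconstant on $\Lambda$, gives $\tau=\eps A$, and $\mathcal S_A$ is analytic and not identically zero. Hence, for $h$ outside a discrete subset of $(0,\infty)$, the seminorm is positive on an open dense set of $X$.
\end{remark}

\subsection{The Autonomous Reservoir as a Retimed Flow}
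For a function $A$ on $\Lambda$, let $\norm A_*$ be the sum of the suprema of $\abs A$, $\abs{A'}$ and $\abs{A''}$, the Lipschitz constant of $A''$ along the flow, and the H\"older constant of $A$ with a small fixed exponent $\gamma$. Let $\norm\cdot_\circ$ be the H\"older norm with exponent $\gamma/6$. Interpolation applied to $t\mapsto A(\varphi_tx)-A(\varphi_ty)$ shows that $A'$ and $A''$ are H\"older with exponent $\gamma/3$ and norm at most $C\norm A_*$.

A function $a$ with $\norm a_*$ small defines a homeomorphism $\theta(x)\defeq\varphi_{h+a(x)}(x)$ of $\Lambda$. We write $\theta^j(x)=\varphi_{t_j(x)}(x)$ for $j\in\ZZ$, where $t_0=0$ and $t_{j+1}=t_j+h+a\circ\theta^j$. The logarithmic derivative of $\theta^n$ along flow lines is
\[
L_n\defeq\log(1+t_n')=\sum_{0\le j<n}L_1\circ\theta^j,\qquad L_1=\log(1+a').
\]

\begin{theorem}[Retiming]
\label{thm:retime}
For every $\eps$-accurate network there are $a:\Lambda\to\RR$ and $w:\Lambda\to\RR^d$ with
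\[
\norm a_*+\norm w_*\le C\eps,\qquad\sup\abs{a-\tau}\le C\eps^2,
\]
such that, with $K(x)\defeq x+w(x)$, the map $x\mapsto(K\theta^jx)_{j\in\ZZ}$ is a homeomorphism from $\Lambda$ onto the set of solutions of \eqref{eq:delay} in $U$. In particular, $\Per_n$ is in bijection with $\Fix(\theta^n)$, and $P=h_{\mathrm{top}}(\theta)$. If $r\in\Per_n$ corresponds to $x$, then $e^{L_n(x)}$ is an eigenvalue of $DG^n(r)$.
\end{theorem}

We call this eigenvalue the phase multiplier of $r$ and write $\ell(r)\defeq L_n(x)$. It is the continuation of the multiplier $1$ of the closed orbit.

\begin{proof}
\textit{Existence.} Let $\mathcal B$ consist of the pairs $(w,a)$ with $w(x)\in E^s_x\oplus E^u_x$ and $\norm w_*+\norm a_*\le C_0\eps$. This set is complete in the supremum norm. Given $\iota>0$, induction on $\abs j$ shows that, for small $\gamma$ and $C_0\eps$,
\begin{equation}
\label{eq:compose}
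\norm{A\circ\theta^j}_*\le C_\iota e^{\iota\abs j}\norm A_*,\qquad
\sup\abs{t_j-\tilde t_j}\le C_\iota e^{\iota\abs j}\sup\abs{a-\tilde a},
\end{equation}
where the tilde refers to a second pair in $\mathcal B$. For the H\"older part, one compares two points at equal flow times, which costs $e^{C\gamma\abs j}$, and then moves along one flow line, on which $A$ is Lipschitz.

The sequences $(K\theta^jx)$ solve \eqref{eq:delay} exactly when
\begin{equation}
\label{eq:invariance}
w(\theta x)-D\varphi_{t_1(x)}(x)w(x)+a(x)V(\theta x)=\mathcal N(x),
\end{equation}
where $\mathcal N(x)\defeq E(Kx,K\theta^{-1}x,\dots)+\mathcal Q(x,w(x),a(x))$ and
\[
\mathcal Q(x,w,a)\defeq f(x+w)-\varphi_{h+a}x+aV(\varphi_{h+a}x)-D\varphi_{h+a}(x)w .
\]
The smooth function $\mathcal Q$ vanishes to second order at $(w,a)=0$. If $\lambda e^{3\iota}<1$, the chain rule and \eqref{eq:compose} give $\norm{\mathcal N}_*\le C\eps+C(C_0\eps)^2$, with $C$ independent of $C_0$.

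Let $\Pi^s,\Pi^u$ be the projections of the splitting. Put $J_j(x)=\Pi^s_xD\varphi_{-t_j(x)}(\theta^jx)$ for $j\le0$, and $J_j(x)=-\Pi^u_xD\varphi_{-t_j(x)}(\theta^jx)$ for $j>0$. Then \eqref{eq:invariance} is equivalent to
\begin{equation}
\label{eq:fixed}
w=\sum_{j\in\ZZ}J_j\,(\mathcal N\circ\theta^{j-1}),\qquad a=(\alpha\circ\theta)(\mathcal N).
\end{equation}
Hyperbolicity gives $\sup\abs{J_j}\le Ce^{-c\abs j}$. A bound of the same form holds for $\norm{J_j}_*$. For the flow derivatives this follows from $J_j'=DV\,J_j-(1+t_j')J_j\,(DV\circ\theta^j)$. For the H\"older constant it follows by interpolation when $\gamma$ is small, since the splitting is H\"older.

Choose $\iota$ small and then $C_0$ large. For small $\eps$, the right side of \eqref{eq:fixed} maps $\mathcal B$ into itself. It has Lipschitz constant $O(\eps)$ in the supremum norm, by the second part of \eqref{eq:compose}, the Lipschitz bound on $E$, and $\abs{\mathcal N}+\abs{\mathcal N'}=O(\eps)$. It therefore has a fixed point. Since $\abs{K\theta^{-k}x-f^{-k}x}\le C\eps(1+k)$, the second equation in \eqref{eq:fixed} gives $a=\tau+O(\eps^2)$.

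\textit{Surjectivity.} A solution $(u_j)$ of \eqref{eq:delay} in $U$ is an $\eps$-pseudo-orbit of $f$. By the shadowing theorem \citep{fisher2019}, there are $x_j\in\Lambda$ with $x_{j+1}=\varphi_{h+a_j}x_j$ such that $a_j$ and $w_j\defeq u_j-x_j$ are bounded by a number $\delta$, which is as small as we wish if $U$ and $\eps$ are small. After sliding each $x_j$ along the flow, we may assume $w_j\in E^s_{x_j}\oplus E^u_{x_j}$. Put $\hat w_j=w_j-w(x_j)$, $\hat a_j=a_j-a(x_j)$ and $M=\sup_j(\abs{\hat w_j}+\abs{\hat a_j})$. As in \eqref{eq:compose}, $\abs{u_{j-k}-K\theta^{-k}x_j}\le Ce^{\iota k}M$. Subtracting \eqref{eq:invariance} at $x_j$ from the corresponding equation for $(w_j,a_j)$ yields
\[
\hat w_{j+1}-D\varphi_{h+a_j}(x_j)\hat w_j+\hat a_jV(x_{j+1})=O\big((\eps+\delta)M\big).
\]
Solving as in \eqref{eq:fixed} gives $M\le C(\eps+\delta)M$. Thus $M=0$ and $u_j=K\theta^jx_0$.

\textit{Injectivity and consequences.} If $x$ and $y$ give the same sequence, their flow lines stay $O(\eps)$-close after reparametrization. By expansivity \citep{fisher2019}, they lie on one short flow segment. There $K'=V+O(\eps)$, so $K$ is injective and $x=y$. The map in the statement is thus a continuous bijection from a compact space. It conjugates $\theta$ to the inverse limit of $G$ on the admissible orbits, which has the same periodic points and entropy as $G$.

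Finally, $\hat K(x)\defeq\mathcal R(Kx,K\theta^{-1}x,\dots)$ satisfies $G\circ\hat K=\hat K\circ\theta$. Hence $DG^n\hat K'=e^{L_n}\hat K'$ on $\Fix(\theta^n)$. The vector $\hat K'$ is nonzero because $W_{\text{out}}\hat K=K\circ\theta$.
\end{proof}

Since also $\norm\tau_*\le C\eps$, interpolation gives $\sup\abs{a'-\tau'}\le C\eps^{3/2}$, and then
\begin{equation}
\label{eq:atau}
\norm{a'-\tau'}_\circ\le C\eps^{5/4}.
\end{equation}

\begin{corollary}[Absence of Short Cycles]
\label{cor:none}
For almost every $h$ and every $\delta\in(0,1)$, the following holds when $\eps$ is small. Every $\eps$-accurate network has $\Per_n=\emptyset$ for all $n\le(1-\delta)\zeta/(Hh)$.
\end{corollary}

\begin{proof}
Restrict $h$ to a compact interval in $(0,\infty)$, and let $T$ be a period of a closed orbit. The set of $h$ for which $\abs{T-nh}\le e^{-(1+\delta)HT}$ for some $n$ has measure $O(e^{-(1+\delta)HT})$. This is summable over all periods. By the Borel--Cantelli lemma, for almost every $h$ there is $c>0$ such that $\abs{T-nh}\ge ce^{-(1+\delta)HT}$ for all $T$ and $n$. A point of $\Fix(\theta^n)$ supplies a period $T=t_n$ with $\abs{T-nh}\le C\eps n$. In the stated range this would give $C\eps\zeta\ge c\eps^{1-\delta^2}$, which is false for small $\eps$. It suffices to treat rational $\delta$.
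\end{proof}

\subsection{Control of Retimed Orbits}
We lift $a$ and $\theta$ to the suspension. Let $\FF$ be the $\sigma$-algebra generated by the past $(\omega_i)_{i\le0}$ and the height $u\in[0,\rho(\omega))$ of a point $z=(\omega,u)$. The family $\FF_t\defeq\varphi_t^{-1}\FF$ is increasing. Conditional expectations are computed from \eqref{eq:gibbs}, so they are defined everywhere.

We record two consequences of H\"older continuity. If $z$ and $\tilde z$ lie in one atom of $\FF_T$, then
\begin{equation}
\label{eq:atom}
\abs{\pi\varphi_tz-\pi\varphi_t\tilde z}\le Ce^{-c(T-t)} .
\end{equation}
If $\omega$ and $\tilde\omega$ agree in the coordinates $-k,\dots,p$, then $\Delta\defeq\rho_p(\tilde\omega)-\rho_p(\omega)=O(e^{-ck})$ and
\begin{equation}
\label{eq:cylinder}
\abs{\pi\varphi_t(\omega,0)-\pi\varphi_{t+\Delta}(\tilde\omega,0)}\le Ce^{-c(t+k)}+C\min\{1,e^{-c(\rho_p(\omega)-t)}\},\qquad t\ge-R .
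\end{equation}
This includes $p=\infty$, with $\Delta$ defined as a limit and the last term omitted.

\begin{lemma}[Conditional equidistribution]
\label{lem:equi}
For $t\ge0$, every box $B$ of depth $k$ and every H\"older function $A$ on $\Lambda$,
\[
\abs{\EE(1_B\circ\varphi_t\mid\FF)-\mu(B)}\le C^ke^{-ct},\qquad
\abs{\EE(A\circ\varphi_t\mid\FF)-\mu(A)}\le Ce^{-ct}\norm A_\circ .
\]
\end{lemma}

\begin{proof}
Let $l=\lfloor c_1t\rfloor$. The first bound is trivial, for large $C$, unless $l\ge k$ and $t$ is large. Given $(\omega,u)$, let $B_1$ be the box that prescribes $\omega_{-l},\dots,\omega_0$ and has interval $[u,u+e^{-l}]$. By \eqref{eq:gibbs}, the conditional laws of the future symbols at different points of $B_1$ agree up to a factor $1+O(e^{-cl})$. A given future is read at times that agree up to $O(e^{-cl})$.

The conditional probability therefore lies between $(1\pm Ce^{-cl})\mu(\varphi_{-t}B^\pm\mid B_1)$, where $B^\pm$ is $B$ lengthened or shortened by $Ce^{-cl}$ at both ends. As $\mu(B_1)\ge C^{-l}$, the first bound follows from \eqref{eq:mixing} for small $c_1$. For the second, approximate $A$ from above and below by step functions on boxes of depth $k=\lfloor c_2t\rfloor$ and height about $e^{-k}$, with $c_2$ small.
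\end{proof}

From now on $k=\lceil C_1\zeta\rceil$ and $m=C_2\zeta$. We choose $C_1$ so that the errors $O(e^{-ck})$ below are $O(\eps^2)$. We then choose $C_2$ so large that $m\ge10kR$ and
\begin{equation}
\label{eq:relative}
\EE(1_B\circ\varphi_s\mid\FF)=(1+O(\eps))\,\mu(B)
\end{equation}
for all $s\ge m/2$ and all boxes of depth $k$ and height at least $\eps/3$.

The next lemma compares the action of $\theta$ on two flow lines. Its use rests on the fact that errors grow at rate $O(\eps)$, whereas flow lines converge at a fixed rate.

\begin{lemma}[Comparison of flow lines]
\label{lem:compare}
Let $\vartheta(t)=t+h+a(t)$ and $\tilde\vartheta(t)=t+h+\tilde a(t)$ be maps of $\RR$, where $a$ and $\tilde a$ have $C^{2,1}$ norm $O(\eps)$. Fix $u$ and $j_0$, and put $u_i=\vartheta^i(u)$. Write $[A]_i=\abs{A(u_i)}+\abs{A'(u_i)}+\abs{A''(u_i)}$. The maps $\chi_j\defeq\tilde\vartheta^{\,j-j_0}\circ\vartheta^{j_0-j}$ satisfy $\tilde\vartheta^j\circ\chi_0=\chi_j\circ\vartheta^j$ and
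\[
[\chi_j-\mathrm{id}]_j\le C\sum_{i\text{ between }j_0\text{ and }j}e^{C\eps\abs{j-i}}\,[\tilde a-a]_i ,
\]
provided the right side is at most $1$ for all indices from $j_0$ to $j$.
\end{lemma}

\begin{proof}
The functions $e_j=\chi_j-\mathrm{id}$ satisfy $e_{j_0}=0$ and
\[
e_{j+1}\circ\vartheta=e_j+\big(\tilde a\circ(\mathrm{id}+e_j)-\tilde a\big)+(\tilde a-a).
\]
As long as $e_j'(u_j)$ is bounded, the middle term and its first two derivatives at $u_j$ are $O(\eps[e_j]_j)$. Hence each of $[e_j]_j$ and $[e_{j+1}]_{j+1}$ is at most $1+C\eps$ times the other, plus $C[\tilde a-a]_j$. Induction from $j_0$ completes the proof.
\end{proof}

We also use \emph{monotonicity}: the function $t\mapsto t+t_n(\varphi_tz)$ is increasing. It varies by $O(1)$ on unit intervals, uniformly in $n$, because $\vartheta^n$ maps $[u_0,u_1]$ onto $[u_n,u_{n+1}]$.

The first $j$ steps of $\theta$ are almost determined by the symbols read shortly after time $t_j$. To express this, let $y\ge1$ and let $\mathcal T(z)$ be the least integer $T$ such that the $\FF_T$-atom of $z$ contains a point with $t_j+y\le T$. This is a stopping time. Denote its $\sigma$-algebra by $\GG_{j,y}$. By \eqref{eq:atom} and Lemma \ref{lem:compare} with $j_0=0$, the time $t_i$ varies by at most $C\eps e^{-c(y+j-i)}$ on each atom, for $0\le i\le j$. Consequently $\abs{\mathcal T-t_j-y}\le1$, and the oscillations on each atom satisfy
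\begin{equation}
\label{eq:osc}
\operatorname{osc}\sum_{0\le i<j}g\circ\theta^i\le Ce^{-cy}\norm g_\circ,\qquad
\operatorname{osc}\,(A\circ\varphi_t\circ\theta^j)\le Ce^{-c(y-t)}\norm A_\circ\quad(0\le t\le y).
\end{equation}

\begin{lemma}[Decorrelation]
\label{lem:decor}
Let $\Phi=\exp\sum_{0\le i<j}g\circ\theta^i$, where $g$ is real and $\norm g_\circ\le1$. For all $j,t,s\ge0$,
\[
\abs{\int\Phi\,(A\circ\varphi_t\circ\theta^j)\big(B\circ\varphi_{t+s}\circ\theta^j-\mu(B)\big)\,d\mu}\le Ce^{-cs}\norm A_\circ\norm B_\circ\int\Phi\,d\mu .
\]
\end{lemma}

\begin{proof}
We may assume $s\ge4$. On each atom of $\GG_{j,t+s/2}$, replace $\Phi$, $A\circ\varphi_t\circ\theta^j$ and $t_j$ by their infima. By \eqref{eq:osc} and the bound on the variation of $t_j$, the error is of the stated size. The function $B$ is now evaluated at a time that is constant on the atom and at least $\mathcal T+s/2-1$. Lemma \ref{lem:equi} applies.
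\end{proof}

\subsection{Statistics of the Phase Multiplier}
Closed orbits of period near $T$ occur with density $e^{HT}$. This leads to the weighted averages
\[
Z_n\defeq\int e^{Ht_n}\,d\mu,\qquad\EE_n(A)\defeq Z_n^{-1}\int A\,e^{Ht_n}\,d\mu .
\]
The flow derivative of $e^{Ht_n}$ is $H(e^{L_n}-1)e^{Ht_n}$ and has integral zero. Hence
\begin{equation}
\label{eq:exact}
\EE_n(e^{L_n})=1 .
\end{equation}

\begin{lemma}[Gaussian moments]
\label{lem:moments}
Let $q\in\RR$ and suppose that $\eta\defeq(1+\abs q)\eps$ is small. For all $n\ge1$,
\[
\log\EE_n(e^{qL_n})=\tfrac12(q^2-q)\,n\sigma^2+O(n\eta^{9/4}+\eta^2).
\]
\end{lemma}

\begin{proof}
Put $g=H(a-\mu(a))+qL_1$, $\Phi_j=\exp\sum_{0\le i<j}g\circ\theta^i$ and $M_j=\int\Phi_j\,d\mu$. Since $\mu(a')=0$, we have $\mu(L_1)=-\frac12\mu(a'^2)+O(\eps^3)$, so $\mu(g)=O(\eta^2)$. The norms $\norm g_\circ$ and $\norm{g'}_\circ$ and the Lipschitz constant of $g'$ along the flow are $O(\eta)$.

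Let $p=\lceil C_4\log(1/\eta)\rceil$ and $j\ge p$. For $i\le p$, the point $\theta^iz$ is $f^iz$ displaced along the flow by $\sum_{l<i}a(f^lz)+O(\eps^2p^2)$. Expanding the last $p$ steps in $\Phi_{j+1}-\Phi_j=\Phi_j(e^{g\circ\theta^j}-1)$ gives
\[
M_{j+1}-M_j=\int\Phi_{j-p}\,(\Gamma\circ\theta^{j-p})\,d\mu+O(\eta^3p^2)M_j,
\]
where
\[
\Gamma=(g+\tfrac12g^2)\circ f^p+\sum_{0\le i<p}\big[(g\circ f^i)(g\circ f^p)+(a\circ f^i)(g'\circ f^p)\big].
\]
Each term of $\Gamma$ can be replaced by its mean at a cost $O(\eta^3)M_j$. For the first term this is Lemma \ref{lem:decor}. Consider a product $(A\circ f^i)(B\circ f^p)$ from the sum. If $p-i\ge C_3\log(1/\eta)$ with $C_3$ large, the lemma shows that its contribution is $O(\eta^3)M_j$ and its mean is $O(\eta^3)$, because $\mu(B)=O(\eta^2)$. Otherwise, apply the lemma with $s=ih$ to the single function $A\,(B\circ f^{p-i})$. Its H\"older norm is at most a fixed power of $1/\eta$, so it suffices to take $C_4$ large compared with $C_3$.

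For $j<p$, use the same expansion with $j$ in place of $p$. Then $\Phi_0=1$ and no decorrelation is needed. Since $M_{j-p}=(1+O(\eta p))M_j$, both cases give
\[
M_{j+1}/M_j=1+Q+O(\eta^{5/2}+\eta^2e^{-cj}),
\]
with
\[
Q=\mu(g)+\tfrac12\sum_{l\in\ZZ}\cov(g,g\circ f^l)+\sum_{l\ge1}\mu\big(a\,(g'\circ f^l)\big)=O(\eta^2).
\]
Thus $\log M_n=nQ+O(n\eta^{5/2}+\eta^2)$.

It remains to subtract the value at $q=0$. In the two sums we may replace $L_1$ by $a'$, with error $O(\eta^3)$. The mixed term $\sum_l\cov(a,a'\circ f^l)$ vanishes, because it sums the derivative of an even correlation function over $h\ZZ$. Also $\mu(a\,(a''\circ f^l))=-\mu(a'(a'\circ f^l))$. The part of $Q$ that depends on $q$ is therefore
\[
\tfrac12(q^2-q)\sum_{l\in\ZZ}\mu\big(a'(a'\circ f^l)\big)+O(\eta^3).
\]
By \eqref{eq:atau}, the last sum is $\sigma^2+O(\eps^{9/4})$.
\end{proof}

\begin{lemma}[Multiplicativity]
\label{lem:mult}
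For $0\le i\le n$,
\begin{equation}
\label{eq:glue}
\EE(e^{Ht_n}\mid\GG_{i,m})=(1+O(\eps m))\,e^{Ht_i}Z_{n-i}.
\end{equation}
Consequently $Z_n=(1+O(\eps m))\,e^{nP}$, uniformly in $n$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\label{eq:future}
\EE(e^{Ht_n}\circ\varphi_s\mid\FF)=(1+O(\eps))Z_n\qquad\text{for all } n\ge0,\ s\ge m .
\end{equation}
Let $Y(\omega,u)$ be the conditional expectation of $e^{Ht_n(\varphi_u(\omega,0))}$ given the past of $\omega$. Suppose that two pasts agree in the coordinates $-k,\dots,0$, and that $\abs{u-\tilde u}\le\eps$. Give them the same future. The two conditional laws of this future have ratio $1+O(\eps^2)$. By \eqref{eq:cylinder} and Lemma \ref{lem:compare} with $j_0=n$, orbits on the two flow lines that are matched at step $n$ start $O(\eps)$ apart. Monotonicity then gives
\[
(1-C\eps)Y(\omega,u-C\eps)\le Y(\tilde\omega,\tilde u)\le(1+C\eps)Y(\omega,u+C\eps).
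\]
Partition the suspension into cells that prescribe $\omega_{-k},\dots,\omega_0$ and have height between $\eps/2$ and $\eps$. A cell that ends at the roof differs from a box by a relative measure $O(\eps)$, so \eqref{eq:relative} holds for every cell. The left side of \eqref{eq:future} equals $\EE(Y\circ\varphi_s\mid\FF)$, and hence lies between the two numbers $(1\pm C\eps)\int Y(\omega,u\pm C\eps)\,d\mu$. Both integrals equal $Z_n$ by invariance of $\mu$. This proves \eqref{eq:future}.

Let $l=\lceil(2m+2)/h\rceil$. If $n-i\le l$, then \eqref{eq:glue} follows from $t_{n-i}=(n-i)h+O(\eps m)$. Otherwise, on an atom of $\GG_{i,m}$ we have $t_{i+l}=t^*+O(\eps m)$, where $t^*\defeq\inf t_i+lh\ge\mathcal T+m+1$. By monotonicity, $t_n(z)$ lies between the values of $t+t_{n-i-l}(\varphi_tz)$ at $t=t^*\pm C\eps m$. Now \eqref{eq:glue} follows from \eqref{eq:future} and $Z_{n-i}=(1+O(\eps m))e^{Hlh}Z_{n-i-l}$.

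Integrating \eqref{eq:glue} gives $\abs{\log Z_n-\log Z_i-\log Z_{n-i}}\le C\eps m$. By the subadditive lemma, applied in both directions, $n^{-1}\log Z_n$ converges, and $\log Z_n$ is within $C\eps m$ of $n$ times the limit. The Appendix identifies the limit with $P$.
\end{proof}

\begin{lemma}[Variation of the multiplier]
\label{lem:variation}
For all $n\ge\zeta^3$ we have $\EE_n\abs{L_n'}\le C\eps n\zeta^{-3/2}$.
\end{lemma}

\begin{proof}
We have $L_n'=\sum_{0\le l<n}e^{L_l}\,L_1'\circ\theta^l$. Divide the indices into $O(n\zeta^{-3})$ blocks $[j,i)$ of length at most $\lceil\zeta^3\rceil$. One block contributes
\[
e^{L_j}\big(B\circ\theta^j+O(\eps^2\zeta^6)\big),\qquad B\defeq\sum_{0\le l<i-j}L_1'\circ f^l .
\]
On atoms of $\GG_{i,m}$, both $L_j$ and $B\circ\theta^j$ vary by $O(\eps)$. Also $t_i=t_j+(i-j)h+O(\eps\zeta^3)$. By Lemma \ref{lem:mult}, the $\EE_n$-mean of the absolute value of the block is therefore at most
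\[
CZ_j^{-1}\int e^{Ht_j+L_j}\big(\abs{B\circ\theta^j}+\eps\big)\,d\mu .
\]
By \eqref{eq:exact}, $Z_j^{-1}e^{Ht_j+L_j}\mu$ is a probability measure. Apply Lemma \ref{lem:decor} with $g=Ha+L_1$, noting that $\mu(L_1')=0$. It shows that the second moment of $B\circ\theta^j$ under this measure is at most $C\eps^2\sum_{l_1,l_2}e^{-c\abs{l_1-l_2}}\le C\eps^2\zeta^3$. Each block thus contributes $O(\eps\zeta^{3/2})$.
\end{proof}

\subsection{Counting Periodic Points}
A point is fixed by $\theta^n$ exactly when it lies on a closed orbit and $t_n$ equals a period of that orbit. For a Borel function $\Xi\ge0$ of three variables, define
\begin{align*}
\langle\Xi\rangle_{\mathrm{per}}&\defeq\sum_{(\OO,T)}\int_\OO\Xi(t_n-T,L_n,L_n')\,dt,\\
\langle\Xi\rangle_\mu&\defeq\iint\Xi(t_n-T,L_n,L_n')\,e^{HT}\,dT\,d\mu=Z_n\int\EE_n\big(\Xi(D,L_n,L_n')\big)e^{-HD}\,dD .
\end{align*}
The sum runs over the closed orbits $\OO$ of the suspension and all their periods $T>0$, and the integral goes once around $\OO$. Let $\Xi^+(D,L,N)$ and $\Xi^-(D,L,N)$ be the supremum and infimum of $\Xi$ when $D$ and $L$ change by less than $C\eps m$, and $N$ changes by less than $C\eps m(1+e^L+\abs N)$.

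\begin{lemma}[Closing]
\label{lem:closing}
If $n\ge\zeta^3$ and $\Xi$ vanishes for $\abs D>1$, then
\[
(1-C\eps)\langle\Xi^-\rangle_\mu\le\langle\Xi\rangle_{\mathrm{per}}\le(1+C\eps)\langle\Xi^+\rangle_\mu .
\]
\end{lemma}

\begin{proof}
Divide the $T$-axis into intervals $I=[T_0,T_0+\eps)$. Only those with $T_0=nh+O(\eps n+1)$ contribute. For each of them, partition $\Sigma$ into cylinders $\mathsf w=[\omega_{-k}\dots\omega_p]$, stopping at the first $p$ with $\sup_{\mathsf w}\rho_p\ge T_0-m$. Then $\rho_p=T_0-m+O(1)$ on $\mathsf w$.

\textit{The number of closings.} We claim that
\begin{equation}
\label{eq:closings}
\#\{(\tilde\omega,q):\tilde\omega\in\mathsf w,\ S^q\tilde\omega=\tilde\omega,\ \rho_q(\tilde\omega)\in I\}=(1+O(\eps))\frac{\nu(\mathsf w)}{\bar\rho}\int_Ie^{HT}\,dT .
\end{equation}
Let $\mathsf v=[\omega_{-k}\dots\omega_0]$. Sequences $\tilde\omega\in\mathsf w$ of period $q>p+k$ correspond bijectively to the cylinders on $[-k,q]$ contained in $\mathsf w\cap S^{-q}\mathsf v$. By \eqref{eq:gibbs}, such a cylinder has measure $(1+O(\eps^2))\nu(\mathsf v)e^{-H\rho_q(\tilde\omega)}$. On it, $\rho_q=\rho_q(\tilde\omega)+O(\eps^2)$. Up to factors $1+O(\eps)$, the left side of \eqref{eq:closings} therefore lies between the two values of
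\[
\frac{e^{HT_0}}{\nu(\mathsf v)}\,\nu\{\omega\in\mathsf w:\ S^q\omega\in\mathsf v\text{ and }\rho_q(\omega)\in I^\pm\text{ for some }q\},
\]
where $I^\pm$ is $I$ lengthened or shortened by $C\eps^2$ at both ends. The event says that, at the right endpoint of $I^\pm$, the orbit of $(\omega,0)$ is in a box over $\mathsf v$ of height $\abs{I^\pm}$. Given the symbols up to $p$, its probability is $(1+O(\eps))\nu(\mathsf v)\eps/\bar\rho$ by \eqref{eq:relative}. This proves \eqref{eq:closings}.

\textit{The effect of a closing.} Let $\omega,\tilde\omega\in\mathsf w$. Apply Lemma \ref{lem:compare} to their flow lines, aligned as in \eqref{eq:cylinder}, with $j_0=\lfloor n/2\rfloor$. Summing backward from $j_0$ shows that $\chi\defeq\chi_0+\Delta$ is $O(\eps)$-close to the identity in $C^2$ on $[-R,R]$.

Put $z=\varphi_u(\omega,0)$ and $\tilde z=\varphi_{\chi(u)}(\tilde\omega,0)$, and suppose that $t_n\le T_0+2$ at one of these points. The two flow lines are exponentially close except during the last $O(m)$ steps. Summing forward from $j_0$, with the roles of the lines exchanged if necessary, gives $[\chi_n-\mathrm{id}]_n\le C\eps m$. The identity $\tilde\vartheta^n\circ\chi_0=\chi_n\circ\vartheta^n$ and its first two derivatives now give
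\begin{equation}
\label{eq:stable}
\begin{gathered}
t_n(\tilde z)=t_n(z)+O(\eps m),\qquad L_n(\tilde z)=L_n(z)+O(\eps m),\\
L_n'(\tilde z)=(1+O(\eps))L_n'(z)+O(\eps m)(1+e^{L_n(z)}).
\end{gathered}
\end{equation}
Thus, for $T,\tilde T\in I$, the value of $\Xi$ at $(\tilde z,\tilde T)$ lies between those of $\Xi^-$ and $\Xi^+$ at $(z,T)$. If $t_n>T_0+2$ at both points, the same conclusion is trivial.

\textit{Summation.} Both averages are integrals against flow-invariant measures. We may therefore replace integration over the fiber $[0,\rho(\omega))$ by integration against the Lipschitz weight $W_\omega=1_{[0,\rho(\omega)]}*1_{[0,1]}$. We have
\[
W_{\tilde\omega}(\chi(u))\chi'(u)=W_\omega(u)+O(\eps)1_{[-R,R]}(u).
\]
Change variables by $\chi$, average over $\omega\in\mathsf w$ and $T\in I$, and use \eqref{eq:closings}. Summing over $\mathsf w$ and $I$ proves the lemma. The error in the weight contributes $O(\eps)\langle\Xi^\pm\rangle_\mu$, since $[-R,R]$ meets a bounded number of fibers.
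\end{proof}

For $v>0$ define the even function
\[
p_v(\ell)\defeq\frac{2\abs{\sinh(\ell/2)}}{v\sqrt{2\pi}}\exp\Big(-\frac{\ell^2}{2v^2}-\frac{v^2}8\Big).
\]
It is $\abs{e^\ell-1}$ times the normal density with mean $-v^2/2$ and variance $v^2$. Equivalently, it is the absolute difference of the normal densities with means $\pm v^2/2$ and variance $v^2$. Its integral is therefore $2\erf(v/\sqrt8)$, which is comparable to $\min(v,1)$.

\begin{theorem}[Periodic Points and Their Phase Multipliers]
\label{thm:main}
Under the assumptions of Section \ref{sec:setup}, fix $\kappa>0$ and a bounded Lipschitz function $F:\RR\to\RR$ that vanishes near $0$. Put $v=\sigma\sqrt n$. As $\eps\to0$,
\begin{equation}
\label{eq:main}
e^{-nP}\sum_{r\in\Per_n}F\Big(\frac{\ell(r)}{v+v^2}\Big)=\int F\Big(\frac{\ell}{v+v^2}\Big)p_v(\ell)\,d\ell+o\big(\min(v,1)\big),
\end{equation}
uniformly over all $\eps$-accurate networks with $\sigma\ge\kappa\eps$ and all $n\ge\log^3(1/\eps)$.
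\end{theorem}

\begin{proof}
We may assume $F\ge0$, and we let constants depend on $F$ and $\kappa$. Put $s=v+v^2$, $v_*=\min(v,1)$ and $\beta=\eps\zeta^{5/4}$. Then $sv_*\ge v^2$. Since $v\ge\kappa\eps\zeta^{3/2}$, we also have $\eps m=o(\beta)$ and $\beta=o(v_*)$.

\textit{Step 1: the Gaussian average.} We show that
\begin{equation}
\label{eq:gauss}
\EE_n\big(\abs{e^{L_n}-1}F(L_n/s)\big)=\int F(\ell/s)\,p_v(\ell)\,d\ell+o(v_*).
\end{equation}
It suffices to consider sequences of networks and periods along which $\eps\to0$ and $v$ converges in $[0,\infty]$.

If $v$ stays bounded, apply Lemma \ref{lem:moments} with $q=t/v$ for fixed $t\in\RR$. Then $\eta=O(n^{-1/2})$ and the error tends to zero. The moment generating function of $X=(L_n+v^2/2)/v$ under $\EE_n$ thus converges everywhere to that of a standard normal variable. Since $\abs{e^{L_n}-1}/v\le Ce^{C\abs X}$ is uniformly integrable, \eqref{eq:gauss} follows.

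If $v\to\infty$, the lemma gives $v^{-2}\log\EE_n(e^{qL_n})\to(q^2-q)/2$ for every fixed $q$. By Chernoff's inequality, $L_n/v^2\to-1/2$ in probability under $\EE_n$. Likewise $L_n/v^2\to1/2$ under the probability $\EE_n(e^{L_n}\,\cdot)$. Splitting according to the sign of $L_n$ shows that the left side of \eqref{eq:gauss} tends to $F(-\frac12)+F(\frac12)$. So does the right side.

This step did not use that $F$ vanishes near $0$. Taking $F=1$ gives $\EE_n\abs{e^{L_n}-1}\le Cv_*$.

\textit{Step 2: level crossings.} Fix $(\OO,T)$ and put $D=t_n-T$ on $\OO$, so that $D'=e^{L_n}-1$. Let $N_y$ be the sum of $F(L_n/s)$ over the points of $\OO$ with $D=y$. The function $A=F(L_n/s)\operatorname{sgn}L_n$ is Lipschitz, and $D'\ne0$ on its support. Integration by parts around $\OO$ gives
\begin{equation}
\label{eq:parts}
N_y=-\int_\OO A'\,1_{\{D>y\}}\,dt,\qquad\abs{A'}\le C\abs{L_n'}/s .
\end{equation}
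Hence $\abs{N_y-N_0}\le Cs^{-1}\int_\OO\abs{L_n'}1_{\{\abs D\le\beta\}}\,dt$ for $\abs y\le\beta$. Average over $y$ with the density $\beta^{-1}(1-\abs y/\beta)_+$, change variables from $y$ to $t$, and sum over $(\OO,T)$. This yields
\begin{equation}
\label{eq:rice}
\Big|\sum_{(\OO,T)}N_0-\langle\Xi_1\rangle_{\mathrm{per}}\Big|\le\frac Cs\langle\Xi_2\rangle_{\mathrm{per}},
\end{equation}
where
\[
\Xi_1=\beta^{-1}(1-\abs D/\beta)_+\abs{e^L-1}F(L/s),\qquad\Xi_2=\abs N\,1_{\{\abs D\le\beta\}} .
\]

\textit{Step 3: closing.} Since $s\ge\beta$,
\[
\Xi_1^+-\Xi_1^-\le C\beta^{-1}1_{\{\abs D\le2\beta\}}\Big(\frac{\eps m}\beta\abs{e^L-1}+\eps m\,e^L\Big).
\]
By Step 1 and \eqref{eq:exact}, the $\mu$-average of the right side is $o(v_*)Z_n$. Lemma \ref{lem:closing} and \eqref{eq:gauss} therefore give
\[
\langle\Xi_1\rangle_{\mathrm{per}}=Z_n\Big(\int F(\ell/s)\,p_v(\ell)\,d\ell+o(v_*)\Big).
\]
By Lemmas \ref{lem:closing} and \ref{lem:variation},
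\[
\langle\Xi_2\rangle_{\mathrm{per}}\le C\beta Z_n\big(\EE_n\abs{L_n'}+\eps m\big)\le C\eps^2n\zeta^{-1/4}Z_n .
\]
As $sv_*\ge\kappa^2\eps^2n$, the right side of \eqref{eq:rice} is $O(\zeta^{-1/4})v_*Z_n$. Together with Lemma \ref{lem:mult}, this proves \eqref{eq:main} for the fixed points of $\theta^n$ in the suspension.

\textit{Step 4: return to $\Lambda$.} The sums in the suspension and in $\Lambda$ differ only through the exceptional closed orbits of the coding. The relevant pairs $(\OO,T)$ have $T\le n(h+C\eps)$, so there are $O(ne^{(H-c)n(h+C\eps)})$ of them. The integral of $e^{L_j}$ around $\OO$ is the prime period of $\OO$. Hence $\int_\OO\abs{L_n'}\,dt\le C\eps n^2$, and by \eqref{eq:parts} each pair contributes $O(n^2)$. Since $P=Hh+O(\eps)$ and $n\ge\zeta^3$, the total is $O(e^{-cn})e^{nP}=o(v_*)e^{nP}$. Theorem \ref{thm:retime} transfers the count to $G$.
\end{proof}

\begin{corollary}[The Error-Function Law]
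\label{cor:count}
Fix $\delta\in(0,1/16]$, and let $N_n(\delta)$ be the number of $r\in\Per_n$ with $\abs{\ell(r)}\ge\delta(v+v^2)$. With the uniformity of Theorem \ref{thm:main},
\[
N_n(\delta)=\big(1+O(\delta^2)+o(1)\big)\,2\erf\big(\sigma\sqrt{n/8}\big)\,e^{nP},
\]
where the constant in $O(\delta^2)$ is absolute. Asymptotically half of these points have phase multiplier below $1$ and half above. In the two limiting regimes:
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Rare locking} ($n\sigma^2\to0$): $N_n(\delta)=(1+O(\delta^2)+o(1))\,\sigma\sqrt{2n/\pi}\;e^{nP}$.
\item \textbf{Saturation} ($n\sigma^2\to\infty$): $N_n(\delta)=(2+o(1))e^{nP}$, and all but a fraction $o(1)$ of these points have $\ell(r)/n=\pm(1+o(1))\sigma^2/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Bound the indicator of $[\delta,\infty)$, and that of $(-\infty,-\delta]$, from above and below by Lipschitz functions that vanish near $0$. Apply Theorem \ref{thm:main} and use that $p_v$ is even. Since $p_v(\ell)\le v^{-1}\abs\ell e^{\abs\ell/2-v^2/8}$, the mass of $\{\abs\ell\le2\delta(v+v^2)\}$ is at most $C\delta^2\min(v,1)$. This gives the count. Part (i) is the expansion of $\erf$ at $0$. For (ii), the image of $p_v(\ell)\,d\ell$ under $\ell\mapsto\ell/(v+v^2)$ converges to unit masses at $-\frac12$ and $\frac12$.
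\end{proof}

\begin{remark}[Why nearly neutral points are excluded]
Some exclusion is necessary for an upper bound. If a closed orbit has period $nh$ and $G=f$ near it, then $\Per_n$ contains a circle, whatever the error is elsewhere. The lower bound needs no exclusion. Letting $\delta\to0$ gives $\#\Per_n\ge(2-o(1))\erf(\sigma\sqrt{n/8})\,e^{nP}$. In particular, $\Per_n$ is nonempty for every $n\ge\log^3(1/\eps)$.
\end{remark}

\section{Discussion and Conclusions}
\label{sec:discussion}
For a sampled hyperbolic flow, the periodic points of an autonomous reservoir measure its error. Every closed orbit is continued by an invariant closed curve (Theorem \ref{thm:retime}). For almost every step length, these curves carry no cycles up to a period of order $\log(1/\eps)$ (Corollary \ref{cor:none}). From the period $\log^3(1/\eps)$ onward, the cycles obey the law \eqref{eq:law}. Their normalized number is proportional to the error until the period reaches order $\eps^{-2}$, and then saturates at $2$. This limit agrees with the pair of measures of maximal entropy found by \citet{bft2022}. Only the harmonics of the sampling frequency in the timing error enter the normalized count, at leading order. To recover the closed orbits of a flow from a reservoir, one should therefore look for invariant curves, since root finding on $G^n$ sees only the orbits that have locked.

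Theorem \ref{thm:retime} uses neither mixing nor positive entropy, so it also applies to a single hyperbolic closed orbit. On the resulting circle, nondegenerate attracting and repelling cycles alternate and are equal in number. \citet{abbajee2026} report two cycles with middle multiplier above $1$ and one below. This suggests a fourth cycle of period 16, with multiplier below $1$, although we have not checked Definition \ref{def:accurate} for their network.

The results have several limits. Accuracy is required with three derivatives on a neighborhood of $\Lambda$, which a small training error does not guarantee. The full Lorenz attractor contains an equilibrium and is not covered. Periods between the orders $\log(1/\eps)$ and $\log^3(1/\eps)$ are not treated, and neither are errors with $\sigma$ much smaller than $\eps$. Locating the first cycle exactly and extending the law to singular hyperbolic attractors remain open.

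\appendix*
\section{Identification of the Entropy}
We show that $\lim n^{-1}\log Z_n=h_{\mathrm{top}}(\theta)$. A bounded-to-one factor map preserves topological entropy \citep{bowen1971}, so we may work in the suspension.

Partition $\Sigma$ into cylinders $[\omega_0\dots\omega_p]$, stopping at the first $p$ for which the cylinder contains a sequence $\tilde\omega$ with $\rho_p(\tilde\omega)\ge t_n(\tilde\omega,0)$. Call this partition $\mathcal W_n$. By minimality, $t_n(\tilde\omega,0)=\rho_p(\tilde\omega)+O(1)$. By \eqref{eq:cylinder}, Lemma \ref{lem:compare} with $j_0=\lfloor n/2\rfloor$, and monotonicity, $t_n=\rho_p+O(1)$ at every point over the cylinder. Its measure is comparable to $e^{-H\rho_p}$ by \eqref{eq:gibbs}. Hence $\#\mathcal W_n$ is comparable to $Z_n$.

Each step of $\theta$ passes a bounded number of symbols. By induction on the steps, two orbits that start at height $0$ and stay sufficiently close for $n$ steps read the same symbols up to the index $p$. Choosing one such starting point over each cylinder of $\mathcal W_n$ therefore gives a separated set at a fixed scale. Thus $h_{\mathrm{top}}(\theta)\ge\lim n^{-1}\log Z_n$.

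Conversely, fix $\delta>0$. Extend each cylinder by $l$ symbols at both ends, which multiplies their number by at most $C^l$, and choose one sequence $\omega$ in each extension. For $l=l(\delta)$ large, the same comparison shows that every orbit starting over the extension is followed within $\delta$, for $n$ steps, by the orbit of some $\varphi_u(\omega,0)$ with $\abs u\le R$. The iterates of this segment are monotone images of bounded length, so it has an $(n,\delta)$-spanning set of $O_\delta(n)$ points. The suspension therefore has an $(n,2\delta)$-spanning set of size $O_\delta(nZ_n)$. This gives the opposite inequality.

\end{document}
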